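# High Dimensional Regression along Nonconvex Regularization Paths: Precise Lifetime and Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex penalties such as SCAD and MCP are usually fitted by continuation: one solves a convex problem, deforms the penalty, and follows the local minimizer. We determine how far this can go in Gaussian linear regression when the dimension is proportional to the sample size. A path of uniformly stable local minimizers exists exactly as long as the solution of a scalar system satisfies three explicit inequalities, and that solution gives its error. We then obtain the smallest error reachable by any such path from a one-dimensional convex denoising problem. This error is strictly below the convex barrier whenever that barrier exceeds the error of Bayes-optimal message passing. It equals the message passing error under a contraction condition, but not in general: for binary signals, every stable path can stop at a constant error while the message passing error is arbitrarily small.

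## 1 Introduction

Suppose that we observe $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon\in\mathbb R^n$ and estimate $\boldsymbol\beta\in\mathbb R^p$ by penalized least squares. A convex penalty makes the problem tractable, at a price. When $n$ and $p$ are comparable, even the best convex penalty generally has a larger error than Bayes-optimal approximate message passing, or Bayes-AMP (Celentano and Montanari, 2022).

Nonconvex penalties, such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010), are the usual remedy. Their global minimizers are rarely computed. Instead, one starts from a convex problem and tracks a local minimizer by warm starts (Blake and Zisserman, 1987; Mazumder et al., 2011). The estimator in use is therefore defined by a path, which raises two questions. For a given family of penalties, how long does the path last, and with what error? And can a well-designed path close the gap to Bayes-AMP? We answer both for paths whose stability does not deteriorate with the dimension.

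### 1.1 Related works

Earlier guarantees for nonconvex paths and local minimizers rest on sparsity and restricted curvature (Zhang, 2010; Wang et al., 2014; Loh and Wainwright, 2015). They give sufficient conditions and rates, but not the end of the path.

In the proportional regime, Sakata and Xu (2018) used message passing and the replica method to derive scalar equations and a de Almeida–Thouless stability condition for SCAD. Continuation has been studied through replicas and state evolution by Zheng et al. (2017), Sakata and Obuchi (2021), and Morita et al. (2026). Rigorous asymptotics for nonconvex objectives appear in Vilucchio et al. (2025), Asgari et al. (2025), and Liu et al. (2026). The convex barrier was recently extended to rotationally invariant designs (Tan et al., 2026). To our knowledge, neither a necessary and sufficient condition for the survival of a path nor the optimal error over paths was known.

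Our proofs use three existing techniques:

- sequential Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011);
- message passing started at a fixed point of its state evolution (Donoho and Montanari, 2016);
- Gaussian comparison conditionally on the iterates, introduced by Celentano (2024) and applied to the TAP free energy of the linear model by Celentano et al. (2023).

We need a curvature bound for denoisers that are not posterior means, together with a converse, so that the two together locate the end of the path.

### 1.2 Our contribution

- Every stable solution of the scalar equations describes an actual local minimizer, with dimension-free curvature (Theorem 1).
- A stable path exists if and only if the scalar solution can be continued stably (Theorem 2). This covers SCAD and MCP without any sparsity assumption.
- We determine the optimal error over paths of separable penalties with an optional soft side constraint (Theorem 3).
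- We compare this error with those of convex estimation and Bayes-AMP, and show that both comparisons can be strict (Theorem 4).

Section 2 sets up the problem. Section 3 characterizes the path, Section 4 gives examples, and Section 5 treats optimality. Section 6 concludes.

## 2 Problem Setup

On both $\mathbb R^p$ and $\mathbb R^n$ we use the normalized product $\langle x,x'\rangle=x^{\mathsf T}x'/p$ and its norm $\|\cdot\|$. Scalar functions act entrywise. "With high probability" means with probability tending to one.

**Assumption 1 (High dimensional model).** $n/p\to\delta\in(0,\infty)$. The entries of $\mathbf X$, $\boldsymbol\beta$ and $\boldsymbol\varepsilon$ are independent, with $X_{ij}\sim\mathcal N(0,1/p)$, $\beta_j\sim B$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. Here $\mathbb EB^2<\infty$ and $\sigma>0$.

For $t\in[0,1]$, consider

$$L_t(b)=\frac12\|\mathbf y-\mathbf Xb\|^2+\frac1p\sum_j\rho_t(b_j)+\frac12\bar G_t(b)^2,\qquad \bar G_t(b)=\frac1p\sum_jG_t(b_j).$$

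Separable penalties correspond to $G_t=0$. The last term allows a soft constraint on one empirical moment. The family may depend on $\delta$, $\sigma$ and the law of $B$, but not on $p$ or the data.

**Assumption 2 (Penalty family).** $\rho_t(b)=\lambda_t|b|+\phi_t(b)$, with $\lambda_t\ge0$ and $\phi_t(0)=0$. Moreover:

1. $\lambda_t$, $\phi_t'(b)/(1+|b|)$, $G_t(0)$ and $G_t'(b)$ are Lipschitz in $t$, uniformly in $b$.
2. $\phi_t'$ is Lipschitz in $b$, and $\phi''$, $G'$, $G''$ are uniformly bounded. $G''$ is jointly continuous. For each $t$, $\phi''$ is jointly continuous at $(t,b)$ for all but finitely many $b$.
3. The concavity $m(t,\mu)=-\operatorname{ess\,inf}_b(\phi_t''+\mu G_t'')(b)$ is continuous.
4. The initial problem is strongly convex: $G_0=0$ and $m(0,0)<0$.

We write $\partial L_t$ for the gradient of the smooth part plus the subdifferential of the $\ell_1$ part. A critical point $\hat b$ of $L$ is a **$(c,r)$-stable minimizer** if

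$$L(b'')\ge L(b')+\langle z,b''-b'\rangle+\frac c2\|b''-b'\|^2\tag{1}$$

for all $b',b''$ within distance $r$ of $\hat b$ and all $z\in\partial L(b')$ with $\|z\|\le r$. This is a quantitative form of tilt stability (Poliquin and Rockafellar, 1998), the counterpart of local strong convexity for penalties with a kink.

A **$(c,r)$-stable path** on $[0,T]$ is a continuous curve $\hat b_t$ of $(c,r)$-stable minimizers of $L_t$. It starts at the unique minimizer of $L_0$. By (1), $\hat b_t$ is the only critical point within distance $r$. The set of times at which two such paths agree is thus open and closed, so the path is unique.

## 3 Statistical Characterization

For $v>0$, $\mu\in\mathbb R$ and

$$\theta>\max\{0,m(t,\mu)\},\tag{2}$$

define the denoiser

$$\eta(s)=\arg\min_b\Big\{\frac\theta2(b-s)^2+\rho_t(b)+\mu G_t(b)\Big\}.$$

It is nondecreasing and Lipschitz, with $\eta'\le\theta/(\theta-m)$. Outside a finite set of values of $s$, its derivative is jointly continuous in $(s,t,\theta,\mu)$.

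Let $S=B+\sqrt vZ$, with $Z\sim\mathcal N(0,1)$ independent of $B$. We call $(v,\theta,\mu)$ a **state** at time $t$ if (2) holds and

$$\delta v=\sigma^2+\mathbb E(\eta(S)-B)^2,\qquad\theta=\delta-\mathbb E\eta'(S),\qquad\mu=\mathbb EG_t(\eta(S)).\tag{3}$$

Put

$$a=\eta'(S),\qquad D=\frac{\eta(S)-B}{\sqrt v},\qquad M=Z-D=\frac{S-\eta(S)}{\sqrt v},\qquad N=G_t'(\eta(S)).$$

The state is **stable** if

$$\Lambda_1:=\mathbb Ea^2<\delta,\qquad\Lambda_2:=\min_{\nu\in\mathbb R^2}\Big\{\mathbb E\big[a(D-\nu_1M-\nu_2N)^2\big]+\theta|\nu|^2\Big\}<\delta.\tag{4}$$

Condition (2) prevents individual coordinates from jumping. The bound on $\Lambda_1$ is the de Almeida–Thouless condition. The bound on $\Lambda_2$ controls a collective direction correlated with the estimation error.

### 3.1 Characterization of a single minimizer

**Theorem 1 (Stable states describe stable minimizers).** *Let Assumptions 1 and 2 hold, and let $(v,\theta,\mu)$ be a stable state at time $t$. There are $c,r>0$ such that, with high probability, $L_t$ has a $(c,r)$-stable minimizer $\hat b$ with the following limits in probability. The empirical law of $(\beta_j,\hat b_j)$ converges in $W_2$ to that of $(B,\eta(S))$, and*

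$$\|\hat b-\boldsymbol\beta\|^2\to\delta v-\sigma^2,\qquad\|\mathbf y-\mathbf X\hat b\|^2\to\theta^2v,\qquad\bar G_t(\hat b)\to\mu.\tag{5}$$

The proof is in Appendix B. The first quantity in (5) is also the excess prediction error.

### 3.2 Characterization of the whole path

Let $\mathcal T$ be the set of $T\in[0,1]$ for which there is a continuous curve of stable states on $[0,T]$.

**Theorem 2 (Precise lifetime).** *Under Assumptions 1 and 2, $\mathcal T$ is a relatively open interval containing $0$, and its curve of states is unique.*

1. *If $T\in\mathcal T$, there are $c,r>0$ such that a $(c,r)$-stable path on $[0,T]$ exists with high probability. At each $t\le T$, it has the limits of Theorem 1.*
2. *If $T\notin\mathcal T$, then for all $c,r>0$, the probability that a $(c,r)$-stable path on $[0,T]$ exists tends to zero.*

The proof is in Appendix C.

A stable path can be followed efficiently. Near $\hat b_t$, a small proximal gradient step $b\mapsto b^+$ decreases $L_t$ by at least a constant times $\|b^+-b\|^2$. It also produces a subgradient at $b^+$ of norm $O(\|b^+-b\|)$. Hence (1) gives $L_t(b^+)-L_t(\hat b_t)\le C\,(L_t(b)-L_t(b^+))$, and convergence is locally geometric. Since the path is Lipschitz in $t$ (Appendix C), a dimension-free number of warm starts suffices.

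## 4 Examples

**Shifted ridge.** Fix $v$ with $\delta v-\sigma^2>\mathbb EB^2$. For small $\epsilon>0$, some shift $\kappa$ makes $\eta(s)=\epsilon s+\kappa$ satisfy the first equation of (3). With $\theta=\delta-\epsilon$, this is the denoiser of a strongly convex quadratic penalty. The state is stable, since $\Lambda_1=\epsilon^2$ and $\Lambda_2\le\epsilon\,\mathbb ED^2<\delta$.

**Negative ridge.** Let $B=0$, $\delta>1$ and $\rho(b)=\alpha b^2/2$. Then $\eta(s)=as$, with $\alpha=(\delta-a)(1/a-1)$. The condition on $\Lambda_2$ reduces to $(\delta-a^2)^2>0$. As $\alpha$ decreases, the path ends at $a=\sqrt\delta$, that is, at $\alpha=-(\sqrt\delta-1)^2$. This agrees with the limiting smallest eigenvalue of $\mathbf X^{\mathsf T}\mathbf X$.

**MCP.** Here $\phi'(b)=-\operatorname{sign}(b)\min\{|b|/\gamma,\lambda\}$. Any Lipschitz schedule for $\lambda>0$ and $1/\gamma\ge0$, started from an elastic net whose ridge term is then removed, satisfies Assumption 2. Condition (2) reads $\theta\gamma>1$, and

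$$a=\frac{\theta\gamma}{\theta\gamma-1}\mathbf 1\{\lambda/\theta<|S|<\gamma\lambda\}+\mathbf 1\{|S|>\gamma\lambda\}.$$

The lifetime is thus found by following two scalar equations. SCAD is handled in the same way.

## 5 Optimality Results

Let $\eta_v(s)=\mathbb E[B\mid S=s]$ and $\operatorname{mmse}(v)=\mathbb E(\eta_v(S)-B)^2$. We use the standard identities (see Guo et al., 2011)

$$\eta_v'(S)=\frac{\operatorname{Var}(B\mid S)}v,\qquad\mathbb E\eta_v'=\frac{\operatorname{mmse}(v)}v,\qquad\operatorname{mmse}'(v)=\mathbb E(\eta_v')^2.$$

The Lipschitz functions $\tilde\eta_K$ defined by $\tilde\eta_K(0)=\eta_v(0)$ and $\tilde\eta_K'=\min\{\eta_v',K\}$ converge to $\eta_v$ in $L^2(S)$.

The limiting error of Bayes-AMP is

$$\mathrm{Err}_{\rm AMP}=\delta v_{\rm AMP}-\sigma^2,\qquad v_{\rm AMP}=\max\{v:\operatorname{mmse}(v)\ge\delta v-\sigma^2\}.$$

Let $\mathrm{Err}_{\rm path}$ be the infimum of the limiting error $\delta v_T-\sigma^2$ over all families satisfying Assumption 2 and all $T\in\mathcal T$. Let $\mathrm{Err}_{\rm cvx}$ be the same infimum restricted to $T=0$.

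### 5.1 The best path

The variables $a$, $M$ and $N$ are functions of $S$. Therefore

$$\Lambda_2\ge\inf_g\mathbb E\big[a(D-g(S))^2\big]=\mathbb E[\eta'\eta_v'].\tag{6}$$

The denoiser of every stable state is thus feasible for the convex problem

$$\mathcal R(v)=\inf\Big\{\mathbb E(\eta(S)-B)^2:\ \mathbb E\eta'<\delta,\ \ \mathbb E(\eta')^2<\delta,\ \ \mathbb E[\eta'\eta_v']<\delta\Big\},\tag{7}$$

where $\eta$ ranges over nondecreasing Lipschitz functions.

For fixed $\eta$, the four expectations in (7) are continuous in $v$, by dominated convergence against the Gaussian kernel. Hence $\mathcal R$ is upper semicontinuous. Since $0\le\mathcal R\le\mathbb EB^2$, we can define

$$v_{\rm path}=\max\{v:\mathcal R(v)\ge\delta v-\sigma^2\}.$$

*No path goes below $v_{\rm path}$.* Prepend to the family a linear interpolation from a shifted ridge whose state has $v>v_{\rm path}$. The added problems are uniformly strongly convex, so Theorem 2 gives a continuous curve of stable states for the extended family.

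Suppose this curve goes below $v_{\rm path}$, and let $\eta$ be its denoiser at $v=v_{\rm path}$. The risk of $\eta$ is $\delta v-\sigma^2\le\mathcal R(v)$, so $\eta$ is optimal in (7). The constraints are strict, so a small step toward any $\tilde\eta_K$ remains feasible. Convexity of the risk forces $\eta=\eta_v$.

It follows that $\operatorname{mmse}(v)=\delta v-\sigma^2$ and $\operatorname{mmse}'(v)=\Lambda_1<\delta$. Thus $\operatorname{mmse}(v')>\delta v'-\sigma^2$ for $v'$ slightly below $v$. By (3), no state has such a value $v'$, which contradicts continuity.

*Every $v_1>v_{\rm path}$ is reached.* Take $v_0>v_1$ with $\delta v_0-\sigma^2>\mathbb EB^2$. For each $v\in[v_1,v_0]$, choose a feasible denoiser with risk below $\delta v-\sigma^2$. By approximation, we may take its derivative to be a positive constant plus a nonnegative $C_c^\infty$ function.

These requirements are convex in $\eta$ and open in $v$. A finite smooth partition of unity therefore gives a choice that is smooth in $v$ and equals $\epsilon s$ at $v_0$. Add to it the positive constant that raises its risk to $\delta v-\sigma^2$. This constant is smooth in $v$ and does not affect the constraints.

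By (6) and a second partition of unity, there are functions $g\in C_c^\infty$, smooth in $v$ and zero at $v_0$, with $\mathbb E[a(D-g(S))^2]<\delta$. Set

$$\theta=\delta-\mathbb E\eta',\qquad\rho'(b)=\theta(\eta^{-1}(b)-b),\qquad G'(b)=Kg(\eta^{-1}(b)),$$

and choose the additive constant in $G$ so that $\mathbb EG(\eta(S))=0$. Then $(v,\theta,0)$ is a state, and

$$\Lambda_2\le\mathbb E[a(D-g(S))^2]+\theta/K^2.$$

For large $K$, this is below $\delta$ throughout $[v_1,v_0]$. As $v$ decreases linearly from $v_0$ to $v_1$, the penalties satisfy Assumption 2, because $\eta'$ is bounded away from zero and is constant in $s$ outside a fixed compact set. We have proved the following.

**Theorem 3 (Optimal error of continuation).** *Under Assumption 1,*
$$\mathrm{Err}_{\rm path}=\delta v_{\rm path}-\sigma^2.$$

The lower bound applies in particular to separable penalties. The matching construction uses the side constraint.

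### 5.2 Comparison with convex estimation and message passing

**Theorem 4 (Position of the path barrier).** *Under Assumption 1, $\mathrm{Err}_{\rm AMP}\le\mathrm{Err}_{\rm path}\le\mathrm{Err}_{\rm cvx}$. Moreover:*

1. *If $\mathrm{Err}_{\rm AMP}<\mathrm{Err}_{\rm cvx}$, then $\mathrm{Err}_{\rm path}<\mathrm{Err}_{\rm cvx}$. This holds whenever $B+\sqrt{v_{\rm AMP}}Z$ is not log-concave.*
2. *If $\operatorname{mmse}'(v)<\delta$ for all $v>v_{\rm AMP}$, then $\mathrm{Err}_{\rm path}=\mathrm{Err}_{\rm AMP}$.*
3. *Let $B$ be uniform on $\{-1,1\}$. For every $\delta$ in some nonempty open interval, as $\sigma\to0$, $\mathrm{Err}_{\rm AMP}\to0$ while $\mathrm{Err}_{\rm path}$ stays bounded away from zero.*

The proof is in Appendix D. The role of log-concavity in the convex gap is due to Celentano and Montanari (2022). The obstruction in part 3 uses only the last constraint of (7), which comes from $\Lambda_2$.

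## 6 Conclusion

In the proportional regime, the lifetime and the error of a nonconvex regularization path are determined by a scalar system. The best path improves on convex estimation whenever Bayes-AMP does, but it need not reach Bayes-AMP.

These results concern Gaussian designs and dimension-free stability. They do not describe what an algorithm does after stability is lost. For purely separable penalties, Theorem 2 decides every given path, but we do not know whether the bound of Theorem 3 is always attained.

## Appendix A. Gaussian Tools

**Notations.** We write $x\simeq x'$ if $\|x-x'\|=o_P(1)$. The operator norm of $\mathbf X$ is bounded with high probability.

A *column variable* is a square-integrable function of $B$, of independent auxiliary variables, and of the Gaussian variables $\xi(\cdot)$ created so far. A *row variable* is a square-integrable function of the noise $\varepsilon$ and of the Gaussian variables $R(\cdot)$ created so far. Each is identified with its vector of $p$, respectively $n$, independent copies, with $B$ corresponding to $\boldsymbol\beta$. Inner products converge to $\mathbb E[xx']$ for column variables and to $\delta\mathbb E[uu']$ for row variables. We use the same brackets for these limits.

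Starting from $\mathcal V=\mathcal W=\{0\}$, a *query* adds a column variable to the linear space $\mathcal V$, or a row variable to $\mathcal W$.

**Lemma 1 (Sequential conditioning).** *For any finite sequence of queries, one can construct linear maps $R$ on $\mathcal V$ and $\xi$ on $\mathcal W$ as follows. Their values are centered jointly Gaussian row and column variables, respectively, independent of $\varepsilon$, $B$ and the auxiliary variables. They satisfy $\|R(x)\|^2=\delta\|x\|^2$, $\|\xi(u)\|=\|u\|$, and*

$$\mathbf Xx\simeq R(x)+\xi^*(x),\qquad\mathbf X^{\mathsf T}u\simeq\xi(u)+R^*(u)\qquad(x\in\mathcal V,\ u\in\mathcal W),$$

*where the adjoints $\xi^*$ and $R^*$ take values in $\mathcal W$ and $\mathcal V$. Given all these vectors and the restrictions $\mathbf X|_{\mathcal V}$, $\mathbf X^{\mathsf T}|_{\mathcal W}$, the block $P_{\mathcal W}^\perp\mathbf XP_{\mathcal V}^\perp$ is distributed as that of an independent copy of $\mathbf X$.*

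*Proof.* We argue by induction. By linearity, a new column query $x$ may be taken of unit norm and orthogonal to $\mathcal V$, so that $P_{\mathcal V}^\perp x\simeq x$. Given the past, $P_{\mathcal W}^\perp\mathbf XP_{\mathcal V}^\perp x/\|P_{\mathcal V}^\perp x\|$ is standard Gaussian on $\mathcal W^\perp$. Complete it with an independent standard Gaussian on $\mathcal W$ to define $R(x)$. The completion is $o_P(1)$ in norm.

For $u\in\mathcal W$, we have $\langle u,\mathbf Xx\rangle=\langle\mathbf X^{\mathsf T}u,x\rangle\to\langle\xi(u),x\rangle$, since $R^*(u)\in\mathcal V$. Thus $P_{\mathcal W}\mathbf Xx\simeq\xi^*(x)$. Earlier values of $R^*$ are unchanged, because $R(x)$ is independent of the past. The unobserved block remains Gaussian. Row queries are symmetric. ∎

We also use Gordon's inequality (Gordon, 1985; Thrampoulidis et al., 2015). Let $\omega$ and $d$ range over compact sets, let $x(\omega)$ and $\psi(\omega,d)$ be continuous, and let $g,h$ be independent standard Gaussian vectors. Then, for every real $\ell$,

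$$\mathbb P\Big(\min_\omega\max_d\{\langle d,\mathbf Xx\rangle+\psi\}<\ell\Big)\le2\,\mathbb P\Big(\min_\omega\max_d\{\|x\|\langle g,d\rangle+\|d\|\langle h,x\rangle+\psi\}\le\ell\Big).\tag{8}$$

No convexity is required.

## Appendix B. Proof of Theorem 1

**Main idea and key steps.** We construct approximate critical points $b^k$ and prove (1) near them, with constants independent of $k$. Conditioning on the construction reveals many Gaussian directions. They enter the curvature bound only through a sum of squares, which one Cauchy–Schwarz inequality controls regardless of their number.

**Detailed arguments.**

*Step 1: approximate critical points.* Let $Z_0$ be an auxiliary standard Gaussian variable. Define a *run* by the successive queries

$$D_k=\frac{\eta(B+\sqrt vZ_k)-B}{\sqrt v},\qquad w_k=\frac{\varepsilon/\sqrt v-R(D_k)}\delta,\qquad Z_{k+1}=\xi(w_k).$$

By (3), $\|w_k\|=1$, so every $Z_k$ is standard Gaussian and independent of $B$. For jointly Gaussian such variables $Z,Z'$, the Hermite expansion and the inequality $1-\varrho^j\le j(1-\varrho)$ on $[-1,1]$ give

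$$\|D(B,Z)-D(B,Z')\|^2\le\Lambda_1\|Z-Z'\|^2.\tag{9}$$

Also, $\|Z_{k+1}-Z_k\|^2=\|w_k-w_{k-1}\|^2=\|D_k-D_{k-1}\|^2/\delta$. All these differences are therefore $O(\zeta_k)$, where $\zeta_k=(\Lambda_1/\delta)^{(k-1)/2}$.

Fix $k\ge2$. Write $w=w_{k-1}$, evaluate $S,a,D,M,N$ at $Z=Z_k=\xi(w)$, and put $b^k=\eta(S)$. We have $R^*(w)=-D_{k-1}$, and Stein's identity gives $\xi^*(D)=(\mathbb Ea)w$. Up to errors of norm $O(\zeta_k)+o_P(1)$, Lemma 1 yields

$$\mathbf y-\mathbf Xb^k=\theta\sqrt v\,w,\qquad\mathbf X^{\mathsf T}w=M,\qquad R^*(w)=-D.\tag{10}$$

By the definition of $\eta$, $\theta\sqrt vM\in\partial\rho_t(b^k)+\mu N$. Since $\bar G_t(b^k)\to\mu$, the set $\partial L_t(b^k)$ contains a vector of norm $O(\zeta_k)+o_P(1)$.

*Step 2: a uniform quadratic bound.* Fix $A>\theta/(\theta-m)$ and let

$$\mathcal A=\{\bar a\in[\epsilon/4,A]^p:\|\bar a-a\|\le\epsilon\}.$$

We claim that there are $c_0,\epsilon>0$ such that, for every large fixed $k$, with high probability,

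$$\|\mathbf Xx\|^2+\theta\langle x,x/\bar a\rangle-\theta\|x\|^2+\langle N,x\rangle^2\ge\frac{c_0}2\|x\|^2\qquad(x\in\mathbb R^p,\ \bar a\in\mathcal A).\tag{11}$$

The argument allows any finite number of additional queries.

For $\theta'<\theta$, put

$$f(u)=\frac{\theta'u}{\theta-(\theta-\theta'+c_0)u},\qquad\text{so that}\qquad\frac{\theta'}{f(u)}=\frac\theta u-\theta+\theta'-c_0.$$

At $(\theta',c_0)=(\theta,0)$, the quantity $\mathbb Ef(a)+\theta'$ equals $\delta$, and its derivative in $\theta'$ is $(\delta-\Lambda_1)/\theta>0$. Let $\nu$ attain $\Lambda_2$, and put $\tilde D=D-\nu_1M-\nu_2N$. Choose $\theta'$ close to $\theta$, and then $c_0$ small, so that $f$ is Lipschitz on $[0,A]$ and

$$\mathbb Ef(a)<\delta-\theta',\qquad\mathbb E[f(a)\tilde D^2]+\theta'|\nu|^2<\delta.\tag{12}$$

Take $\|x\|=1$. Write $\|P_{\mathcal W}^\perp\mathbf Xx\|^2$ as the maximum of $2\langle d,\mathbf Xx\rangle-\|d\|^2$ over a large ball in $\mathcal W^\perp$, and apply (8) conditionally. It suffices to prove (11), with a margin, when $\|\mathbf Xx\|^2$ is replaced by

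$$U(x)=\|P_{\mathcal W}\mathbf Xx\|^2+\Big(\big\|P_{\mathcal W}^\perp(\mathbf XP_{\mathcal V}x+\|P_{\mathcal V}^\perp x\|g)\big\|-|\langle h,P_{\mathcal V}^\perp x\rangle|\Big)_+^2.$$

Let $w,u_1,\dots,u_l$ be an orthonormal basis of $\mathcal W$. Set $\xi_i=\xi(u_i)$, $\xi_{l+1}=h$, and $H^2=\sum_i\langle\xi_i,x\rangle^2$. The $\xi_i$ are independent standard Gaussian variables, independent of $(B,Z)$.

Put $R_x=R(P_{\mathcal V}x)+\|P_{\mathcal V}^\perp x\|g$. Uniformly in $x$, up to $o_P(1)$, Lemma 1 gives

$$\|R_x\|^2=\delta,\qquad\langle u_i,\mathbf Xx\rangle=\langle u_i,R_x\rangle+\langle\xi_i,x\rangle,\qquad\langle w,R_x\rangle=\langle R^*(w),x\rangle,$$

and the vector in the second term of $U$ is $P_{\mathcal W}^\perp R_x$. By (10) and the triangle inequality in $\mathbb R^{l+1}$, up to $O(\zeta_k)+o_P(1)$,

$$U(x)\ge\langle M,x\rangle^2+\big(\|P_w^\perp R_x\|-H\big)_+^2\ge\langle M,x\rangle^2+\theta'\Big(1-\frac{\langle D,x\rangle^2}\delta-\frac{H^2}{\delta-\theta'}\Big).$$

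The second inequality uses $(u-H)_+^2\ge\alpha u^2-\alpha H^2/(1-\alpha)$ with $\alpha=\theta'/\delta$. It remains to show that

$$\frac{\langle D,x\rangle^2}\delta+\frac{H^2}{\delta-\theta'}\le Q:=\Big\langle x,\frac x{f(\bar a)}\Big\rangle+\frac{\langle M,x\rangle^2+\langle N,x\rangle^2}{\theta'}.\tag{13}$$

For a unit vector $(s_0,\dots,s_{l+1})$, let $F_s=s_0\tilde D/\sqrt\delta+\sum_{i\ge1}s_i\xi_i/\sqrt{\delta-\theta'}$. By Cauchy–Schwarz,

$$\Big(\frac{s_0\langle D,x\rangle}{\sqrt\delta}+\sum_{i\ge1}\frac{s_i\langle\xi_i,x\rangle}{\sqrt{\delta-\theta'}}\Big)^2\le\Big(\langle f(\bar a),F_s^2\rangle+\frac{s_0^2\theta'|\nu|^2}\delta\Big)Q.$$

With $a$ in place of $\bar a$, independence and (12) show that the factor multiplying $Q$ converges, uniformly in $s$, to a value below one by a fixed margin. Replacing $a$ by $\bar a$ changes it by at most $C\epsilon K+C\langle1,(F_s^2-K)_+\rangle$, for any $K$. The variables $F_s^2$ are uniformly integrable, independently of $l$ and $k$. Choose $K$ large, then $\epsilon$ small, and maximize over $s$. This proves (13), and hence (11).

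*Step 3: the growth inequality.* For $t'$ near $t$, the scalar function

$$\Psi_{t'}(b)=b^2/2+(\rho_{t'}(b)+\mu G_{t'}(b))/\theta$$

is $1/A$-strongly convex. Let $a_\omega(s)$ be the infimum of the numbers $\bar a>0$ such that

$$\Psi_{t'}(b+x)-\Psi_{t'}(b)-s'x\ge\frac{x^2}{2\bar a}\tag{14}$$

whenever $s'\in\partial\Psi_{t'}(b)$ and $|t'-t|,|s'-s|,|x|<\omega$.

For small $\omega$, we have $a_\omega\le A$. Outside a finite set, $\limsup_{\omega\to0}a_\omega(s)\le\eta'(s)$. Indeed, inside the interval mapped to the kink, the left side of (14) is at least a positive constant times $|x|$. Elsewhere, $\Psi''$ is continuous and equals $1/\eta'$. We can therefore fix $\omega$ with $\mathbb E(a_\omega(S)-a)_+^2<(\epsilon/4)^2$.

Let $|t'-t|\le r$. Take $b'$ and $b''=b'+x$ within $r$ of $b^k$, and $z\in\partial L_{t'}(b')$ with $\|z\|\le r$. The vector

$$s'=b'+\theta^{-1}\big[z+\mathbf X^{\mathsf T}(\mathbf y-\mathbf Xb')-(\bar G_{t'}(b')-\mu)G_{t'}'(b')\big]$$

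lies entrywise in $\partial\Psi_{t'}(b')$. By (10), $\|s'-S\|\le C(r+\zeta_k)+o_P(1)$. For small $r$ and large $k$, the fraction of coordinates with $|s_j'-S_j|\ge\omega$ or $|x_j|\ge\omega$ is thus below $(\epsilon/4A)^2$.

Set $\bar a_j=A$ on these coordinates, and $\bar a_j=\max\{a_j,a_\omega(S_j),\epsilon/4\}$ on the others. Then $\bar a\in\mathcal A$, and (14) holds in every coordinate.

Up to a constant, the remaining part of the penalty is $\frac12(\bar G_{t'}-\mu)^2$. Its first-order Taylor remainder at $b'$ is $\frac12\langle N,x\rangle^2+(O(r)+o_P(1))\|x\|^2$. Adding the remainders and using (11) proves (1) on the ball of radius $r$ about $b^k$, with $c=\min\{1,c_0/4\}$. This holds simultaneously for $|t'-t|\le r$, and neither $c$ nor $r$ depends on $k$.

*Step 4: exact minimizers.* Fix a large $k$. For $t'$ in a small interval $J_t$ around $t$, the set $\partial L_{t'}(b^k)$ contains a vector of norm at most $cr/8$. By (1), the minimizer $\hat b_{t'}$ of $L_{t'}$ over the ball lies within $r/4$ of $b^k$. It is therefore critical, unique in the ball, $(c,r/2)$-stable, and continuous in $t'$.

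The later iterates $b^{k'}$ stay in the ball and have subgradients of norm $O(\zeta_{k'})+o_P(1)$. Hence (1) gives $\|b^{k'}-\hat b_t\|=O(\zeta_{k'})+o_P(1)$. The stated limits follow from (10) and the law of large numbers by letting $k'\to\infty$. ∎

## Appendix C. Proof of Theorem 2

**Main idea and key steps.** The joint law of runs at nearby times lets us glue the local branches of Appendix B. For the converse, explicit test directions show that a stable path keeps (2) and (4) uniformly strict. The implicit function theorem then extends the curve of states.

**Detailed arguments.**

*Step 1: gluing.* Let $T\in\mathcal T$. Perform runs at $t$ and $\tilde t$ with the same $Z_0$, within one application of Lemma 1. By (9),

$$\|Z_{k+1}-\tilde Z_{k+1}\|\le\sqrt{\Lambda_1/\delta}\,\|Z_k-\tilde Z_k\|+d(t,\tilde t),$$

where $d(t,\tilde t)\to0$ as $\tilde t\to t$. After shrinking $J_t$, the run at any fixed $\tilde t\in J_t\cap[0,T]$ eventually stays in the ball associated with $t$. By (1), it approaches that ball's minimizer of $L_{\tilde t}$, which thus has the limits of Theorem 1.

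Cover $[0,T]$ by finitely many $J_t$. At a fixed time in an overlap, the two minimizers are within $o_P(1)$, so stability makes them equal with high probability. This proves part 1. Uniqueness of the path, together with (5), gives uniqueness of the curve of states.

*Step 2: local continuation of states.* For $x$ vanishing on $\{a=0\}$, define

$$q_+(x)=\mathbb E\frac{x^2}a+\frac{\langle M,x\rangle^2+\langle N,x\rangle^2}\theta,\qquad q(x)=q_+(x)-\frac{\langle D,x\rangle^2}\delta.$$

Cauchy–Schwarz gives $\langle D,x\rangle^2\le\Lambda_2q_+(x)$. For $x=a\tilde D$, the optimality of $\nu$ gives $\langle D,x\rangle=q_+(x)=\Lambda_2$.

Put $\tau=\sqrt v$, and write the second equation of (3) as $\tau(\delta-\theta)=\mathbb E[Z\eta(S)]$. By dominated convergence, the system is $C^1$ in $(\tau,\theta,\mu)$. Its Jacobian, $\Lambda_1$ and $\Lambda_2$ are jointly continuous in these variables and $t$. A variation $(\dot\tau,\dot\theta,\dot\mu)$ changes $\eta(S)$ by

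$$x=a\big(\dot\tau Z+\tau\dot\theta M/\theta-\dot\mu N/\theta\big).$$

If the variation is in the kernel of the Jacobian, then

$$\delta\dot\tau=\langle D,x\rangle,\qquad\theta\dot\tau+\tau\dot\theta=-\langle M,x\rangle,\qquad\dot\mu=\langle N,x\rangle.$$

Substituting, with $Z=D+M$, gives $q(x)=0$. At a stable state this forces $x=0$, so the variation vanishes. By the implicit function theorem, every stable state lies on a locally unique continuous curve of stable states. In particular, $\mathcal T$ is relatively open.

*Step 3: test directions.* Suppose that $0\in\mathcal T$ and $T\notin\mathcal T$, so that $\mathcal T=[0,t_*)$ with $t_*\le T$. Suppose also that a $(c,r)$-stable path on $[0,T]$ exists with probability not tending to zero.

For close times, (1) and Assumption 2 give

$$\|\hat b_{t'}-\hat b_t\|\le C|t'-t|(1+\|\hat b_{t'}\|)/c.$$

By Grönwall's inequality, the path is bounded and Lipschitz. By (5), $v_t$ and $\mu_t$ are bounded on $\mathcal T$.

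Fix $t<t_*$ and a large $k$. Apply (1) at $b^k$ and let the displacement tend to zero. For $x$ supported on $\{a>0\}$, this gives

$$\mathcal H(x):=\|\mathbf Xx\|^2+\theta\langle x,x/a\rangle-\theta\|x\|^2+\langle N,x\rangle^2\ge(c-o_P(1))\|x\|^2.$$

Let $x_0$ be a function of $(B,Z)$ and auxiliary variables, supported on $\{a>0\}$. Make the further queries

$$u_i=-\delta^{-1}P_w^\perp R(x_i),\qquad x_{i+1}=x_0+a\,\xi(u_i).$$

Since $u_i\perp w$, the variable $\xi(u_i)$ is independent of $(B,Z)$ and of the auxiliary variables. Successive differences therefore contract by a factor $\sqrt{\Lambda_1/\delta}$. Write $x=x_{i+1}$ and $u=u_i$, so that $\xi^*(x)=\langle Z,x_0\rangle w+(\mathbb Ea)u$. Letting $p\to\infty$, and then $i,k\to\infty$, Lemma 1 and (10) give

$$\mathbf Xx=\langle M,x_0\rangle w-\theta u,\qquad\delta^2\|u\|^2=\delta\|x\|^2-\langle D,x_0\rangle^2,\qquad\|x\|^2=\|x_0\|^2+\Lambda_1\|u\|^2,$$

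with vanishing errors. Using $\theta+\mathbb Ea=\delta$, we obtain $\mathcal H(x)\to\theta q(x_0)$. Hence

$$c\Big(\|x_0\|^2-\frac{\Lambda_1}{\delta^2}\langle D,x_0\rangle^2\Big)\le\theta\,q(x_0)\Big(1-\frac{\Lambda_1}\delta\Big).\tag{15}$$

Let $\chi$ be an auxiliary random sign. We make three choices.

- For $x_0=a\chi$, (15) gives $c\Lambda_1\le\delta^2(1-\Lambda_1/\delta)$.
- For $x_0=a\tilde D$, use $\|D\|^2=\delta-\sigma^2/v$. The left side of (15) is at least $c\sigma^2\|x_0\|^2/(\delta v)$, and $\|x_0\|^2\ge\Lambda_2^2/\delta$. Hence $c\sigma^2\Lambda_2\le\delta^3v(1-\Lambda_2/\delta)$.
- Let $b_*\ne0$ be a continuity point of $\phi_t''$, and let $I$ be an auxiliary Bernoulli$(\epsilon)$ variable. Replace the entries of $b^k$ with $I=1$ by $b_*$. For small $\epsilon$, this is still an admissible base point in (1). Repeat the construction with $x_0=\chi I/\sqrt\epsilon$. Then $\|x\|^2=1+\Lambda_1\|u\|^2=\delta\|u\|^2$. As $\epsilon\to0$, the second derivative of $L_t$ along $x$ tends to
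$$\theta(\delta-\Lambda_1)\|u\|^2+(\phi_t''+\mu G_t'')(b_*)=\theta+(\phi_t''+\mu G_t'')(b_*).$$
Since $\|x\|\ge1$, taking the infimum over $b_*$ gives $\theta-m\ge c$.

The last bound also gives $a\le\theta/c$, and so $\theta\ge\delta c/(1+c)$. Finally, $v\ge\sigma^2/\delta$.

All these bounds are uniform in $t<t_*$. The states thus have a limit point at $t_*$ that is a stable state. By the local uniqueness in Step 2, the curve extends continuously to $t_*$. This contradiction proves part 2 when $0\in\mathcal T$.

*Step 4: the starting point.* Interpolate linearly from a shifted ridge of Section 4 to $\rho_0$. This family has a stable initial state. It is uniformly strongly convex, so its global minimizers form a stable path. By Step 3, its curve of states reaches $\rho_0$. Thus $0\in\mathcal T$ always holds. ∎

## Appendix D. Proof of Theorem 4

The two inequalities follow from $\mathcal R\ge\operatorname{mmse}$ and $0\in\mathcal T$.

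*Part 1.* Take states of strongly convex penalties whose errors tend to $\mathrm{Err}_{\rm cvx}=\delta v-\sigma^2$. Their denoisers are nondecreasing and $1$-Lipschitz, with bounded risk. A subsequence converges locally uniformly to such a function $\eta$, with risk $\delta v-\sigma^2$ and, by Stein's identity, $\mathbb E\eta'\le\delta$.

If $v=v_{\rm AMP}$, then $\eta=\eta_v$. The density $\pi_v$ of $S$ is then log-concave, because $\eta_v'=1+v(\log\pi_v)''$.

If $v>v_{\rm AMP}$, then $\operatorname{mmse}(v)<\delta v-\sigma^2$ and $\mathbb E\eta_v'<\delta$. Fix $K$ so that $\tilde\eta_K$ has smaller risk than $\eta$, and put $\hat\eta=(1-\epsilon)\eta+\epsilon\tilde\eta_K$. Since $0\le\eta'\le1$, for small $\epsilon$ we have $\mathbb E\hat\eta'<\delta$, $\mathbb E[\hat\eta'\eta_v']<\delta$, and

$$\mathbb E(\hat\eta')^2\le\delta-2\epsilon(\delta-\mathbb E\eta_v')+O(\epsilon^2)<\delta.$$

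Thus $\mathcal R(v)<\delta v-\sigma^2$. Hence $v_{\rm path}\ne v$, and so $v_{\rm path}<v$.

*Part 2.* For $v>v_{\rm AMP}$, every $\tilde\eta_K$ is feasible in (7). Hence $\mathcal R(v)=\operatorname{mmse}(v)<\delta v-\sigma^2$.

*Part 3.* Let $\Gamma=(\eta_v'\pi_v)'/\pi_v$. Integration by parts gives

$$\mathbb E[\eta'\eta_v']=\operatorname{mmse}'(v)-\mathbb E[(\eta-\eta_v)\Gamma].$$

By Cauchy–Schwarz and the last constraint of (7),

$$\mathcal R(v)\ge\operatorname{mmse}(v)+\frac{(\operatorname{mmse}'(v)-\delta)_+^2}{\mathbb E\Gamma^2}.\tag{16}$$

The heat equation gives $\partial_v\pi_v=\pi_v''/2$ and $\partial_v\eta_v=\Gamma-\eta_v''/2$. Differentiating $\mathbb E(\eta_v')^2$ and integrating by parts yields

$$\operatorname{mmse}''(v)=\mathbb E(\eta_v'')^2-2\,\mathbb E\Gamma^2.\tag{17}$$

The ratio $\operatorname{mmse}(v)/v$ vanishes at zero and at infinity. Let $v_0=1/\gamma$ maximize it, with value $\delta_0=\operatorname{mmse}'(v_0)$. We claim that

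$$\mathbb E(\eta_{v_0}'')^2<\tfrac32\,\mathbb E\Gamma^2\quad\text{at }v_0.\tag{18}$$

Put $x=\gamma s$ and $T=\tanh x$. Then $\eta_{v_0}=T$, and

$$\eta_{v_0}''=-2\gamma^2T\operatorname{sech}^2x,\qquad\Gamma=-\gamma^2(T+x/\gamma)\operatorname{sech}^2x.$$

Let $[\,\cdot\,]$ denote expectation under the density proportional to $e^{-x^2/(2\gamma)}\operatorname{sech}^3x$. The identity $v_0\operatorname{mmse}'(v_0)=\operatorname{mmse}(v_0)$ reads $[\cosh^2x]=\gamma$. Integration by parts gives $[xf]/\gamma=[f'-3Tf]$.

Take $f=\sinh x\cosh x$. Since $xf\ge\sinh^2x$, we get $(\gamma-1)/\gamma\le2-\gamma$, so $\gamma<1.62$.

Now take $f=T$ and write $u=[T^2]$. Since $xT\ge T^2+T^4/3$,

$$1-4u=\frac{[xT]}\gamma\ge\frac{u+u^2/3}{1.62},$$

which forces $u<0.215$. As $[T(T+x/\gamma)]=1-3u$, Cauchy–Schwarz gives

$$\frac{\mathbb E(\eta_{v_0}'')^2}{\mathbb E\Gamma^2}\le\frac{4u^2}{(1-3u)^2}<\Big(\frac{0.43}{0.355}\Big)^2<\frac32.$$

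This proves (18).

By (17), $J:=-\operatorname{mmse}''(v_0)>\mathbb E\Gamma^2/2$. At $v_1=v_0-h$ and $\delta=\delta_0$, the right side of (16) exceeds $\delta_0v_1$ by

$$\Big(\frac{J^2}{\mathbb E\Gamma^2}-\frac J2\Big)h^2+o(h^2).$$

Fix $h>0$ small enough that this is positive. By continuity, $\mathcal R(v_1)>\delta v_1$ for every $\delta$ in some interval $(\delta_0,\delta_1)$. For these $\delta$ and every $\sigma>0$, Theorem 3 gives

$$\mathrm{Err}_{\rm path}\ge\delta v_1-\sigma^2.$$

On the other hand, $\operatorname{mmse}(v)\le\delta_0v$ for all $v$, so $\mathrm{Err}_{\rm AMP}\le\delta_0\sigma^2/(\delta-\delta_0)$. Letting $\sigma\to0$ completes the proof. ∎
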